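# On the locality of errors in compressed sensing with Fourier samples and wavelets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Recovery guarantees for Fourier sampling with wavelets count samples scale by scale, yet they measure the error globally. A single badly modelled scale therefore spoils the guarantee at every scale. This raises a question: *Does ℓ¹ minimization let an error travel from one scale to another?* For the one-dimensional Haar basis we show that it does so only with exponential damping. For any set of frequencies whose null space constants in the individual levels are below a universal threshold, the error in level $j$ is bounded by the approximation errors and the noise in the levels $l$, weighted by $2^{-\alpha|j-l|}$. Here $\alpha>0$ is a small universal constant, and the decoder is ordinary, unweighted ℓ¹ minimization.

We then ask: *Which sampling schemes have this property?* Multilevel random sampling has it with high probability, for all signals at once, when the number of samples in each band exceeds the sparsities of boundedly many neighbouring levels by logarithmic factors. This strengthens both the hypothesis and the conclusion of the Fourier to Haar theorem of Roman, Bastounis, Adcock and Hansen. If the sample counts also vary slowly between bands, then for each fixed signal the Euclidean error is bounded in probability, level by level and up to logarithmic factors, by the Euclidean best approximation error. The ℓ¹ results extend to sufficiently smooth Daubechies wavelets in any dimension.

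## 1 Introduction

Let $x\in\mathbb C^N$ hold the Haar coefficients of a signal, and let $y=Ax+e$ be noisy samples of its Fourier transform. In compressed sensing (CS) one usually estimates $x$ by solving

$$\min_{z\in\mathbb C^N}\|z\|_1\quad\text{s.t.}\quad\|Az-y\|_2\le\delta.\tag{1.1}$$

The natural signal model is sparsity in levels [4], which allows $s_l$ important coefficients at scale $l$. The matching sampling strategy draws $m_j$ random frequencies from the $j$th dyadic band.

Building on [4, 5], Roman, Bastounis, Adcock and Hansen [16, Thm. 3.2] proved the following. Suppose that the first level, consisting of $M_1$ coefficients, is fully sampled, that the next level has sparsity at least $M_1$, and that in the remaining bands

$$m_j\gtrsim\Big(\sum_l2^{-|j-l|/2}s_l\Big)\log(\epsilon^{-1})\log N,\tag{1.2}$$

where the sum omits the first level. Then, for a fixed $x$ and $\|e\|_2\le\delta$, with probability at least $1-s\epsilon$,

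$$\|z-x\|_2\lesssim\sigma_{\mathbf s}(x)_1+\sqrt D\,(1+E\sqrt s)\,\delta.\tag{1.3}$$

Here $s=\sum_ls_l$, $\sigma_{\mathbf s}(x)_1$ is the best ℓ¹ approximation error in the model, $E$ is the largest undersampling ratio, and $D\ge1$ is a logarithmic quantity.

Uniform versions were obtained in [7, 14]. They lower the interference in (1.2) to $2^{-|j-l|}$, but pay for the number of levels and for the ratios $s_l/s_j$. The ratios can be removed by weighting the ℓ¹ norm [1, 3, 17]. Signals with random signs are treated in [2].

Each of these results bounds one global norm of the error by one global approximation error. However, the coarse scales typically carry most of a signal's energy, while the finest scales are often neither sparse nor adequately sampled. In that situation (1.3) says little about the coarse scales. We therefore ask:

(1) *Is the error at a given scale determined by the scales near it?*

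This splits into two parts:

(1.a) *Can the conditions for recovery be checked one level at a time?*

(1.b) *If the model fails in one level, how much are the other levels affected?*

Both are immediate for a block diagonal matrix, such as the idealised subband sampling of [10]. The Fourier to Haar matrix is not block diagonal, and we know of no earlier level-by-level error bound for (1.1) in this setting. Section 2 proves one for arbitrary sampling patterns, under a null space condition on each level. The remaining question is:

(2) *Does multilevel random sampling keep errors local, and can Gaussian sampling do the same?*

Section 3 answers the first part affirmatively under a condition weaker than (1.2). It also shows that with Gaussian measurements every decoder needs a power of $N$ measurements to achieve the same bound for all signals.

## 2 Towards a local error bound: Arbitrary sampling patterns

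### 2.1 Levels and bands

Let $N=2^r$ with $r\ge2$. We number the levels $0,\dots,r-1$. Level $\Lambda_0$ indexes the constant vector and the coarsest Haar wavelet. For $l\ge1$, level $\Lambda_l$ indexes the $2^l$ wavelets whose supports have length $N2^{-l}$. The frequency bands are

$$W_0=\{0,1\},\qquad W_j=\{-2^j+1,\dots,-2^{j-1}\}\cup\{2^{j-1}+1,\dots,2^j\}\quad(1\le j<r).$$

Thus $n_j:=|W_j|=|\Lambda_j|=\max\{2,2^j\}$.

Let $Ff(\omega)=N^{-1/2}\sum_tf(t)e^{2\pi i\omega t/N}$, let $V$ be the orthonormal Haar transform, and put $U=FV^{-1}$. For a nonempty set $\Omega$ of frequencies, write

$$A=P_\Omega U,\qquad\Omega_j=\Omega\cap W_j,\qquad m_j=|\Omega_j|,\qquad m=|\Omega|.$$

We write $x_S$ for the restriction of $x$ to a set $S$, and $x_l$ for $x_{\Lambda_l}$. Fix integers $0\le s_l\le n_l$. A vector is **s**-*sparse* if it has at most $s_l$ nonzero entries in each $\Lambda_l$. Let $\sigma_l(x)_p$ be the $\ell^p$ norm of $x_l$ after its $s_l$ largest entries are removed, and let $\sigma_{\mathbf s}(x)_p^p=\sum_l\sigma_l(x)_p^p$.

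Call $z$ *minimal* if $\|z\|_1\le\|z'\|_1$ whenever $Az'=Az$. Every minimiser of (1.1) is minimal. The effect of noise is measured band by band through

$$\delta_l(h)=\|P_{\Omega_l}Uh\|_2,\qquad\delta_l=\delta_l(z-x).$$

For a minimiser of (1.1) we have $\sum_l\delta_l^2\le(\delta+\|e\|_2)^2$. If $\delta=0$, then $\delta_l$ is the norm of the noise in band $l$.

### 2.2 The *level-by-level* estimate

**Definition 2.1** (Single-level null space constants)**.** *For each level $l$, let*

$$\eta_l=\sup\{\|h_S\|_1:\ Ah=0,\ \|h\|_1\le1,\ S\subseteq\Lambda_l,\ |S|\le s_l\}.$$

**Theorem 2.2** (Level-by-level recovery)**.** *There are universal constants $\alpha,\eta,C>0$ with the following property. Let $\Omega$ be any set of frequencies such that $\eta_l\le\eta$ for every $l$. Then, for every $x$, every minimal $z$ and every level $j$,*

$$\|z_j-x_j\|_1\le\sum_l2^{-\alpha|j-l|}\|z_l-x_l\|_1\le\sum_l2^{-\alpha|j-l|}\Big(4\sigma_l(x)_1+C\sqrt{n_l}\,\delta_l\Big).\tag{2.1}$$

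**Remark 2.3 (The levels do not compete)** Exact recovery of all **s**-sparse vectors forces $\eta_l\le1/2$, since otherwise $-h_{S^c}$ would be preferred to $h_S$ for some $h$ and $S$ as in Definition 2.1. The hypothesis is therefore necessary apart from the value of the threshold. It involves each $s_l$ separately, and it concerns the largest of the $\eta_l$ rather than their sum. This answers (1.a), and supports the conclusion drawn from the flip tests in [16] that sparsity in levels is the appropriate model here.

**Remark 2.4 (When the model fails)** The choice $s_l=0$ is always admissible, so the theorem allows some bands to be badly sampled. Suppose that the data are exact, $\delta=0$, and $\sigma_l(x)_1=0$ whenever $|l-j|<t$. Then (2.1) gives

$$\|z_j-x_j\|_1\le4\cdot2^{-\alpha t}\sigma_{\mathbf s}(x)_1,$$

whatever happens in the other levels. A global estimate does not improve with $t$. This answers (1.b).

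**Remark 2.5 (The mechanism)** The kernel of $A$ is invariant under Fourier multipliers. A multiplier that varies slowly across the bands acts on Haar coefficients almost as a diagonal weight. Consequently, the unweighted minimiser nearly minimises every slowly varying weighted ℓ¹ norm, although the decoder knows nothing of these weights. Testing against exponential weights is an idea borrowed from elliptic equations [6]. The underlying comparison between wavelet and Littlewood–Paley decompositions is classical [15].

## 3 Does multilevel sampling keep errors local?

We use the sampling model of [4, 16], with one additional piece of terminology.

**Definition 3.1** (Multilevel random sampling)**.** *Given integers $0\le m_j\le n_j$, choose the sets $\Omega_j\subseteq W_j$ independently and uniformly among those of size $m_j$. Put $E=\max\{n_j/m_j:m_j>0\}$. With $\alpha$ as in Theorem 2.2, call the scheme* balanced *if*

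$$m_j\ge\min\{n_j,\ \tfrac12\,2^{-\alpha|j-l|}m_l\}\qquad\text{for all }j,l.$$

**Theorem 3.2** (Fourier to Haar, local form)**.** *There are a universal integer $K$ and a universal constant $C$ such that the following holds. Let $\epsilon\in(0,e^{-1}]$ and $\bar s_j=\max_{|l-j|\le K}s_l$. Suppose that $\Omega$ is a multilevel random sampling scheme with*

$$m_j\ge\min\Big\{n_j,\ C\bar s_j\big(\log(2\bar s_j)\log n_j+\log\epsilon^{-1}\big)\Big\}\quad\text{whenever }\bar s_j\ge1.\tag{3.1}$$

*Then, with probability at least $1-\epsilon$, the estimate (2.1) holds for all $x$, all minimal $z$ and all $j$. On the same event, for all $x$ and all $\|e\|_2\le\delta$, every minimiser of (1.1) satisfies*

$$\|z-x\|_2\le\|z-x\|_1\le4\sigma_{\mathbf s}(x)_1+C\sqrt{Es}\,\delta.\tag{3.2}$$

**Remark 3.3 (Comparison with the global theorem)** Read [16, Thm. 3.2], as in its proof, with each level after the first consisting of one scale. That theorem is nontrivial only when $\epsilon<1/s$. Its hypotheses then imply (3.1), for a suitable constant in (1.2), and (3.2) implies (1.3). Thus Theorem 3.2 contains it and adds the local estimate (2.1).

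It also removes the assumption that the second level has sparsity at least $M_1$. Let the first $M_1=2^{r_0}$ coefficients be arbitrary, and let the other levels have total sparsity $s'\ge1$. Then (3.1) can be met with

$$m\le2^KM_1+C's'\big(\log(2s')\log N+\log\epsilon^{-1}\big),$$

where $C'$ is universal. No logarithm multiplies $M_1$. The logarithms in (3.1) come from the method of [9], and we do not claim that they are optimal.

For balanced schemes, locality can be converted into Euclidean estimates.

**Theorem 3.4** (Euclidean errors)**.** *Suppose that the scheme is balanced and satisfies (3.1). Put $L=\log(2m)\log N+\log\epsilon^{-1}$. For a nonempty set $J$ of levels, let $v_l=2^{-\alpha\operatorname{dist}(l,J)/2}$. There is a universal constant $C$ such that the following hold.*

*(a) With probability at least $1-\epsilon$, for all $x$, all minimal $z$ and all $J$,*

$$\sum_{j\in J}\|z_j-x_j\|_2^2\le CL\sum_lv_l\Big(\frac{\sigma_l(x)_1^2}{m_l}+\frac{n_l}{m_l}\delta_l^2\Big).\tag{3.3}$$

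*(b) Fix $x$, $J$ and $\theta\in(0,1)$. With probability at least $1-\epsilon-\theta$, for all minimal $z$,*

$$\sum_{j\in J}\|z_j-x_j\|_2^2\le CL\sum_lv_l\Big(\frac{\sigma_l(x)_2^2}{\theta}+\frac{n_l}{m_l}\delta_l^2\Big).\tag{3.4}$$

**Remark 3.5 (Losing the ℓ¹ tail)** If $J$ contains every level, then (3.4) shows that minimisers of (1.1) satisfy

$$\|z-x\|_2\lesssim\sqrt L\,\Big(\theta^{-1/2}\sigma_{\mathbf s}(x)_2+\sqrt E\,(\delta+\|e\|_2)\Big).$$

Compared with (1.3), the ℓ¹ tail has become the ℓ² tail, the factor $E\sqrt s$ has become $\sqrt{EL}$, and the noise level need not be known. For a tail spread evenly over the finest level, the two tail norms differ by a factor of order $\sqrt N$. Estimates of this type for ordinary sparsity go back to [11, 19], and unknown noise for subsampled isometries is treated in [8].

Balance is inexpensive. Put $\mu_j=\max_l2^{-\alpha|j-l|}m_l$ and replace each $m_j$ by $\min\{n_j,\lceil\mu_j\rceil\}$. The new scheme is balanced and uses at most $r+O(m)$ samples.

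The next result shows which features of these theorems cannot be removed.

**Proposition 3.6** (Limits of locality)**.**

*(a) Let $\Omega$ be any set for which every **s**-sparse vector is the unique solution of (1.1) with exact data and $\delta=0$. Then, with $K$ as in Theorem 3.2, every level with $s_j\ge2$ satisfies*

$$\sum_{|l-j|\le K}m_l\gtrsim s_j\log(en_j/s_j).$$

*(b) Theorem 3.2 is false with $K\le1$.*

*(c) Theorem 2.2 is false with $\alpha>1/2$, even if the constant $4$ is enlarged.*

In contrast to multilevel sampling, Gaussian sampling cannot keep errors local without many more measurements.

**Proposition 3.7** (Gaussian measurements)**.** *Let $s_0\ge1$ and $m\le N/8$, and let $G$ be an $m\times N$ matrix with independent standard normal entries. With probability at least $1-e^{-m/2}-e^{-N/200}$, the following holds. If any map $\mathcal D:\mathbb C^m\to\mathbb C^N$ satisfies*

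$$\|\mathcal D(Gx)_0-x_0\|_1\le C'\sum_l2^{-\alpha l}\sigma_l(x)_1\quad\text{for all }x,$$

*then $m\ge(N/2)^{2\alpha}/(6C')^2$.*

Theorem 3.2 achieves this inequality with $C'=4$ from $O(s\log(2s)\log N)$ Fourier samples, for fixed $\epsilon$. For this guarantee, no choice of recovery algorithm can close the gap when $s$ is polylogarithmic in $N$ and $N$ is large (compare problem (v) in [16]).

Finally, consider functions on the torus $\mathbb T^d$. Take the periodised isotropic tensor-product Daubechies basis, with generators in $C^R$ for an integer $R>d/2$. Let $\Lambda_l$, $l\ge0$, index the wavelets of scale $l$, with the constant included in $\Lambda_0$. Let $U$ map wavelet coefficients to Fourier coefficients, and put

$$W_0=\{0,1\}^d,\qquad W_j=\mathbb Z^d\cap\big((-2^j,2^j]^d\setminus(-2^{j-1},2^{j-1}]^d\big),\qquad n_j=|W_j|.$$

**Theorem 3.8** (Smooth wavelets in any dimension)**.** *In this setting, let $\Omega$ and $s$ be finite, and let all coefficient vectors range over $\ell^1$. Then Theorems 2.2 and 3.2 hold with $\alpha,\eta,K,C$ depending only on $d$ and the wavelet.*

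## 4 Open problems and proofs

Several questions remain.

(i) **The rate of decay.** Our proof gives a small $\alpha$, which we have not computed. Determine the best exponent, which by Proposition 3.6 is at most $1/2$.

(ii) **The window.** Find the least admissible $K$ in Theorem 3.2.

(iii) **Euclidean errors.** Decide whether balance and the factor $L$ are needed in Theorem 3.4.

(iv) **Haar wavelets for images.** Theorem 3.8 does not cover the Haar basis in two dimensions. What replaces (2.1) there?

(v) **Deterministic sampling.** Theorem 2.2 involves no randomness. Verify its hypothesis for the patterns used in applications.

### 4.1 Proof of Theorem 2.2

Implied constants are universal. They do not depend on the parameters $\alpha,\eta,K,\kappa$ until these have been fixed.

Fix a smooth even function $\varphi:\mathbb R\to[0,1]$ that is nonincreasing on $[0,\infty)$, equals $1$ on $[-1,1]$, and vanishes outside $(-2,2)$. Let $\varphi_j$ be the $N$-periodic function equal to $\varphi(\omega/2^j)$ on $[-N/2,N/2]$. It is smooth, and is identically $1$ when $j\ge r-1$. Put

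$$\chi_0=\varphi_0,\qquad\chi_j=\varphi_j-\varphi_{j-1}\quad(1\le j<r).$$

Then $\chi_j\ge0$ and $\sum_j\chi_j=1$. On the frequencies, $\chi_j$ is supported in $W_j\cup W_{j+1}$. Terms with an index outside $0,\dots,r-1$ are omitted throughout. Define

$$\Delta_j=F^*\chi_jF,\qquad T_j=U^*\chi_jU,\qquad b_j(h)=\sqrt{n_j/N}\;\|\Delta_jV^{-1}h\|_1.$$

The $T_j$ are self-adjoint, sum to the identity, and map $\ker A$ into itself. By the Cauchy–Schwarz inequality,

$$b_j(h)\le\sqrt{n_j}\,\|T_jh\|_2.\tag{4.1}$$

**Lemma 4.1.** *With $\gamma=1/2$, for all $h,j,l$,*

$$b_j(h)\lesssim\sum_i2^{-\gamma|j-i|}\|h_i\|_1,\qquad\|(T_jh)_l\|_1\lesssim2^{-\gamma|j-l|}b_j(h).\tag{4.2}$$

*In particular, $\|T_jh\|_1\lesssim b_j(h)$ and $\sum_jb_j(h)\lesssim\|h\|_1$.*

*Proof.* Write $H_j=N2^{-j}$. Suppose that a smooth $N$-periodic multiplier $\mu$ is supported, modulo $N$, in $|\omega|\le2^{j+2}$, and satisfies $|\mu|\le B$ and $|\mu''|\le B4^{-j}$. A direct estimate and two summations by parts bound its convolution kernel by a constant times

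$$BH_j^{-1}\min\{1,(H_j/t)^2\},\qquad|t|\le N/2.$$

Hence $\|F^*\mu F\|_{1\to1}\lesssim B$.

The cyclic difference $\nabla f(t)=f(t)-f(t-1)$ has symbol $\zeta(\omega)=1-e^{2\pi i\omega/N}$. On $[-N/2,N/2]$ we have $|\zeta|\asymp|\omega|/N$, $|\zeta'|\lesssim N^{-1}$ and $|\zeta''|\lesssim N^{-2}$. The preceding bound therefore applies to $\chi_j$, to $\chi_j/\zeta$ when $j\ge1$, and to $\varphi_{j+1}\zeta$, with $B\lesssim1$, $H_j$ and $H_j^{-1}$ respectively. Since $\varphi_{j+1}\chi_j=\chi_j$, we obtain

$$\|\Delta_jf\|_1\lesssim\|f\|_1,\qquad\|\Delta_jf\|_1\lesssim H_j\|\nabla f\|_1\ \ (j\ge1),\qquad\|\nabla\Delta_jf\|_1\lesssim H_j^{-1}\|\Delta_jf\|_1.\tag{4.3}$$

A Haar vector $\psi$ in level $l$ has $\|\psi\|_1=H_l^{1/2}$ and $\|\nabla\psi\|_1\le4H_l^{-1/2}$. Use the first inequality of (4.3) when $j\le l$, and the second when $j>l$. In both cases,

$$H_j^{-1/2}\|\Delta_j\psi\|_1\lesssim2^{-|j-l|/2}.$$

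The triangle inequality gives the first part of (4.2).

For the second part, put $g=\Delta_jV^{-1}h$, so that $\|g\|_1\asymp H_j^{1/2}b_j(h)$. The Haar vectors in level $l$ are bounded by $H_l^{-1/2}$, and at most two overlap at any point. Thus

$$\|(T_jh)_l\|_1\le2H_l^{-1/2}\|g\|_1,$$

which proves the claim for $l\le j$.

If $l>j$, each wavelet in level $l$ equals $\nabla\Psi$, where $|\Psi|\le H_l^{1/2}$ and the vectors $\Psi$ have disjoint supports. Summation by parts and (4.3) give

$$\|(T_jh)_l\|_1\le H_l^{1/2}\|\nabla g\|_1\lesssim(H_l/H_j)^{1/2}b_j(h).\qquad\square$$

We retain the symbol $\gamma$ because only its positivity matters below.

*Proof of Theorem 2.2.* Fix a level $j_0$, and let $0<\alpha\le\gamma/4$. Put $w_l=2^{-\alpha|l-j_0|}$. Let $wh$ be the vector with levels $w_lh_l$, and write $\|h\|_w=\|wh\|_1$. The weights satisfy

$$w_l\le2^{\alpha|j-l|}w_j,\qquad|w_l-w_j|\le\alpha|j-l|\,2^{\alpha|j-l|}w_j.\tag{4.4}$$

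Together with (4.2) and $h=\sum_jT_jh$, this gives

$$\|h\|_w\asymp\sum_jw_jb_j(h).\tag{4.5}$$

*Step 1: the weight is almost a Fourier multiplier.* Let $T=\sum_jw_jT_j$. Level $l$ of $Th-wh$ equals $\sum_j(w_j-w_l)(T_jh)_l$. By (4.2), (4.4) and (4.5),

$$\|Th-wh\|_1\lesssim\alpha\sum_jw_jb_j(h)\sum_l|j-l|\,2^{-(\gamma-\alpha)|j-l|}\lesssim\alpha\|h\|_w.\tag{4.6}$$

*Step 2: a weighted null space property.* Let $Ah=0$, and let $S$ contain at most $s_l$ indices from each $\Lambda_l$. Since $T_jh\in\ker A$, the hypothesis and (4.2) give

$$\|(T_jh)_{S\cap\Lambda_l}\|_1\le\min\{\eta\|T_jh\|_1,\ \|(T_jh)_l\|_1\}\lesssim\sqrt\eta\;2^{-\gamma|j-l|/2}b_j(h).$$

Multiply by $w_l$ and sum over $j$ and $l$. By (4.4) and (4.5),

$$\|h_S\|_w\lesssim\sqrt\eta\,\|h\|_w.\tag{4.7}$$

*Step 3: exact data.* Suppose that $Az=Ax$, and put $h=z-x$. The vector $z-Th$ has the same samples as $z$. Also $z-wh=(1-w)z+wx$, where $0<w_l\le1$. Minimality and (4.6) therefore give

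$$\|z\|_1\le\|z-Th\|_1\le\|z\|_1-\|z\|_w+\|x\|_w+C_0\alpha\|h\|_w$$

for a universal $C_0$. That is,

$$\|z\|_w-\|x\|_w\le C_0\alpha\|h\|_w.$$

Let $S$ index the $s_l$ largest entries of $x$ in each level. The triangle inequality, applied on $S$ and on $S^c$, yields

$$\|h\|_w\le2\|h_S\|_w+2\|x_{S^c}\|_w+\|z\|_w-\|x\|_w.\tag{4.8}$$

Now fix $\alpha$ so that $C_0\alpha\le1/4$. Fix $\eta\le1/4$ so that (4.7) gives $\|h_S\|_w\le\|h\|_w/8$. It follows that

$$\|h\|_w\le4\sum_lw_l\sigma_l(x)_1.$$

*Step 4: noise.* In general, let $u=A^*A(z-x)$. Since $AA^*=I$, we have $A(x+u)=Az$. Apply Step 3 to $x+u$, using $\sigma_l(x+u)_1\le\sigma_l(x)_1+\|u_l\|_1$. This gives

$$\|z-x\|_w\le4\sum_lw_l\sigma_l(x)_1+5\|u\|_w.$$

The vector $Uu$ agrees with $U(z-x)$ on $\Omega$ and vanishes elsewhere. So (4.1) gives $b_j(u)\le\sqrt{n_j}(\delta_j+\delta_{j+1})$. By (4.5), $\|u\|_w\lesssim\sum_lw_l\sqrt{n_l}\,\delta_l$. This proves (2.1) at level $j_0$. □

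### 4.2 Proofs of Theorems 3.2 and 3.4

We need a sampling inequality for functions that need not be orthogonal. The next lemma is a one-sided variant of the estimate of Burstein, Iosevich and Krause [9], and its proof is their entropic descent argument. We include it because their theorems are stated for orthogonal transforms. Write $\langle f\rangle_B$ for the average of $f$ over $B$.

**Lemma 4.2.** *Let $W$ be finite, and let $g_1,\dots,g_\Gamma:W\to[-1,1]$ with $\Gamma\ge2$. Let $k\ge1$ and $\epsilon\in(0,e^{-1}]$. Suppose that $\Omega$ is a uniformly random subset of $W$ of size*

$$m\ge k\big(\log(2k)\log\Gamma+\log\epsilon^{-1}\big).$$

*Then, with probability at least $1-\epsilon$, every convex combination $f$ of the $g_t$ satisfies*

$$\langle f^2\rangle_W\lesssim\langle f^2\rangle_\Omega+1/k.$$

*Proof.* We use Hoeffding's comparison theorem [13, Thm. 4]: the expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement.

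First suppose that $|W|\le2m$. For $\lambda\in\mathbb R^W$, define a probability vector and its mean by

$$p_\lambda(t)\propto\exp\Big(\sum_\omega\lambda(\omega)g_t(\omega)\Big),\qquad f_\lambda=\sum_tp_\lambda(t)g_t.$$

Given $f=\sum_tp(t)g_t$, the relative entropy $\mathrm{KL}(p\|p_\lambda)$ is nonnegative, and is at most $\log\Gamma$ at $\lambda=0$. Adding $\beta$ to $\lambda(\omega)$ changes it by

$$-\beta f(\omega)+\log\sum_tp_\lambda(t)e^{\beta g_t(\omega)}\le-\beta\big(f(\omega)-f_\lambda(\omega)\big)+\beta^2/2,$$

by Hoeffding's lemma.

Start at $\lambda=0$ and proceed in stages $i=1,2,\dots$, with $\tau_i=2^{-i}$. During stage $i$, while some $\omega$ has $|f(\omega)-f_\lambda(\omega)|>\tau_i$, add $\tau_i\operatorname{sgn}(f(\omega)-f_\lambda(\omega))$ to $\lambda(\omega)$. Each move lowers the entropy by at least $\tau_i^2/2$. If stage $i$ makes $\nu_i$ moves, then $\sum_i\nu_i\tau_i^2\le2\log\Gamma$.

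At the end of stage $i$ we have $\lambda=\tau_ia_i$, where $a_i\in\mathbb Z^W$ and $\tau_i\|a_i\|_1\le\sum_{i'\le i}\nu_{i'}\tau_{i'}$. Consequently,

$$\sum_i\tau_i^2\|a_i\|_1\le4\log\Gamma.\tag{4.9}$$

Define $B(i,a)=\{|f_{\tau_ia}|>2\tau_i\}$. Since $\|f-f_{\tau_ia_i}\|_\infty\le\tau_i$,

$$\{|f|>3\tau_i\}\subseteq B(i,a_i)\subseteq\{|f|>\tau_i\}.\tag{4.10}$$

For a fixed $B\subseteq W$, the comparison theorem gives $\mathbb Ee^{-|B\cap\Omega|}\le e^{-m|B|/(2|W|)}$. Therefore

$$\frac{|B|}{|W|}\le\frac2m\big(|B\cap\Omega|+u\big)\tag{4.11}$$

with probability at least $1-e^{-u}$. For $B=B(i,a)$, take

$$u=u(i,a)=\|a\|_1\log(2k)+4m/k+i+\log(2/\epsilon).$$

Since

$$\sum_{a\in\mathbb Z^W}(2k)^{-\|a\|_1}=\Big(1+\frac2{2k-1}\Big)^{|W|}\le e^{4m/k},$$

all these inequalities hold together with probability at least $1-\epsilon/2$.

For $|y|\le1$ we have

$$y^2\le36\sum_i\tau_i^2\mathbf 1_{\{|y|>3\tau_i\}},\qquad\sum_i\tau_i^2\mathbf 1_{\{|y|>\tau_i\}}\le\tfrac43y^2.$$

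Combining these with (4.9)–(4.11) and the assumption on $m$ gives

$$\langle f^2\rangle_W\le96\langle f^2\rangle_\Omega+\frac{72}m\sum_i\tau_i^2u(i,a_i)\le C_1\big(\langle f^2\rangle_\Omega+1/k\big),$$

where $C_1\ge1$ is universal.

Now suppose that $|W|>2m$. Draw a uniformly random set $\Omega'\subseteq W\setminus\Omega$ of size $m$. Condition on $\Omega\cup\Omega'$ and apply the first case. With probability at least $1-\epsilon/2$,

$$\langle f^2\rangle_{\Omega'}\le2C_1\big(\langle f^2\rangle_\Omega+1/k\big)\quad\text{for all }f.\tag{4.12}$$

Call $\Omega$ bad if some $f$ satisfies $\langle f^2\rangle_W>8C_1(\langle f^2\rangle_\Omega+1/k)$. For such an $f$,

$$\rho:=\langle f^2\rangle_{W\setminus\Omega}\ge\langle f^2\rangle_W>8/m.$$

Given $\Omega$, the variable $\langle f^2\rangle_{\Omega'}$ has mean $\rho$ and variance at most $\rho/m$. By Chebyshev's inequality it is at least $\rho/2$ with probability at least $1/2$, and then (4.12) fails. Hence $\Omega$ is bad with probability at most $\epsilon$. □

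For a complex measure $\nu$ on $[0,1)$, write $\hat\nu(\omega)=\int e^{2\pi i\omega u}\,d\nu(u)$, and let $\|\nu\|$ be its total variation.

**Lemma 4.3.** *There is a universal $C_2\ge1$ with the following property. Let $k>0$ and $m_j\ge1$. If $k\ge1$, assume that*

$$m_j\ge\min\{n_j,\ C_2k(\log(2k)\log n_j+\log\epsilon^{-1})\}.$$

*Then, with probability at least $1-2^{-j-2}\epsilon$,*

$$\langle|\hat\nu|^2\rangle_{W_j}\le C_2\big(\langle|\hat\nu|^2\rangle_{\Omega_j}+\|\nu\|^2/k\big)\quad\text{for all }\nu.\tag{4.13}$$

*Proof.* The claim is immediate if $m_j=n_j$ or $k<1$.

Otherwise, write $u\in[0,1)$ as a multiple of $2^{-j-2}$ plus a remainder $u'$ with $|u'|\le2^{-j-2}$. The function $\xi\mapsto\varphi(\xi)e^{2\pi i2^ju'\xi}$ on $[-2,2]$ extends to a smooth $4$-periodic function with uniformly bounded second derivative. Its Fourier coefficients therefore have uniformly bounded ℓ¹ norm. Evaluating at $\xi=\omega/2^j$ and integrating against $\nu$ gives

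$$\hat\nu(\omega)=\sum_{q=1}^{2^{j+2}}c_qe^{2\pi iq\omega/2^{j+2}}\quad(\omega\in W_j),\qquad\sum_q|c_q|\lesssim\|\nu\|.$$

After division by a constant times $\|\nu\|$, the real and imaginary parts of $\hat\nu$ lie in the convex hull of $2^{j+4}$ signed sines and cosines. Apply Lemma 4.2 with failure probability $2^{-j-2}\epsilon$. □

The function $\sqrt{n_j}\,UT_jh$ is the transform of a measure of total variation $b_j(h)$, and it vanishes outside $W_j\cup W_{j+1}$. So, if (4.13) holds with parameter $k$ in both of these bands, then for every $h$,

$$\|T_jh\|_2\lesssim\sum_{i=j}^{j+1}\sqrt{n_i/m_i}\;\delta_i(h)+\frac{b_j(h)}{\sqrt k}.\tag{4.14}$$

*Proof of Theorem 3.2.* Let $K,\kappa\ge1$ be constants to be chosen. If the constant in (3.1) is large enough in terms of $\kappa$, then with probability at least $1-\epsilon/2$, inequality (4.13) holds with $k=\kappa\bar s_j$ in every band having $\bar s_j\ge1$. We work on this event.

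Let $S$ contain at most $s_l$ indices from each level. If $s_l\ge1$ and $|j-l|<K$, then (4.14) applies with $k=\kappa s_l$, and gives

$$\|(T_jh)_{S\cap\Lambda_l}\|_1\le\sqrt{s_l}\,\|T_jh\|_2\lesssim\sqrt{Es_l}\,\big(\delta_j(h)+\delta_{j+1}(h)\big)+\kappa^{-1/2}b_j(h).$$

If $|j-l|\ge K$, use (4.2) instead. Sum over $j$ and $l$, and use the Cauchy–Schwarz inequality together with $\sum_j\delta_j(h)^2=\|Ah\|_2^2$. We obtain

$$\|h_S\|_1\lesssim K\sqrt{Es}\,\|Ah\|_2+\big(K\kappa^{-1/2}+2^{-\gamma K}\big)\|h\|_1.$$

Choose first $K$ and then $\kappa$ so that

$$\|h_S\|_1\le\eta\|h\|_1+C\sqrt{Es}\,\|Ah\|_2\quad\text{for all }h.\tag{4.15}$$

We also take $K$ large enough for (4.17) below. In particular, $\eta_l\le\eta$ for every $l$, and Theorem 2.2 gives (2.1).

If $\|e\|_2\le\delta$, a minimiser has $\|z\|_1\le\|x\|_1$ and $\|A(z-x)\|_2\le2\delta$. Use (4.8) with all weights equal to $1$, followed by (4.15). Since $\eta\le1/4$, this gives (3.2). □

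*Proof of Theorem 3.4.* Balance implies $m_j\ge1$ for every $j$. Put

$$\mu_j=\max_l2^{-\alpha|j-l|}m_l,\qquad k_j=\frac{\mu_j}{2C_2L}.$$

Then $k_j\le m$ and $k_{j+1}\ge k_j/2$. Also, either $m_j=n_j$ or $m_j\ge C_2Lk_j$. By Lemma 4.3, with probability at least $1-\epsilon/2$, inequality (4.13) holds with parameter $k_j$ in every band. Intersect this event with the one in the previous proof.

Let $h=z-x$ and $\beta_l=(\sigma_l(x)_1+\sqrt{n_l}\,\delta_l)/\sqrt{m_l}$. By (4.2) and (2.1),

$$b_j(h)\lesssim\sum_l2^{-\alpha|j-l|}\sqrt{m_l}\,\beta_l.$$

Since $\sqrt{m_l/\mu_j}\le2^{\alpha|j-l|/2}$, inequality (4.14) yields

$$\|T_jh\|_2\lesssim\sqrt L\sum_l2^{-\alpha|j-l|/2}\beta_l.$$

To pass from bands to levels, let $\Pi_l$ be the projection onto level $l$. By (4.2), both $\Pi_lT_j$ and its adjoint $T_j\Pi_l$ have ℓ¹ operator norm $O(2^{-\gamma|j-l|})$. Schur's test gives

$$\|\Pi_lT_j\|_{2\to2}=\|T_j\Pi_l\|_{2\to2}\lesssim2^{-\gamma|j-l|}.\tag{4.16}$$

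Because $T_i=(T_{i-1}+T_i+T_{i+1})T_i$, it follows that

$$\|h_j\|_2\lesssim\sum_i2^{-\gamma|i-j|}\|T_ih\|_2\lesssim\sqrt L\sum_l2^{-\alpha|j-l|/2}\beta_l.$$

Square this using the Cauchy–Schwarz inequality, and sum over $j\in J$. Since $\sum_{j\in J}2^{-\alpha|j-l|/2}\lesssim v_l$, we obtain (a).

For (b), let $S$ index the $s_l$ largest entries of $x$ in each level, and put $g=x_{S^c}$. Apply (a) with $x_S$ in place of $x$, and use $\delta_l(z-x_S)\le\delta_l+\delta_l(g)$. This gives

$$\sum_{j\in J}\|z_j-x_j\|_2^2\lesssim\sum_{j\in J}\|g_j\|_2^2+L\sum_lv_l\frac{n_l}{m_l}\delta_l^2+LY,\qquad Y:=\sum_lv_l\frac{n_l}{m_l}\delta_l(g)^2.$$

The vector $g$ does not depend on $\Omega$, so $\mathbb EY=\sum_lv_l\|P_{W_l}Ug\|_2^2$. By (4.16),

$$\|P_{W_l}Ug\|_2\le\|T_{l-1}g\|_2+\|T_lg\|_2\lesssim\sum_i2^{-\gamma|l-i|}\|g_i\|_2.$$

As $v_l\le2^{\alpha|l-i|/2}v_i$ and $\|g_i\|_2=\sigma_i(x)_2$, we conclude that $\mathbb EY\lesssim\sum_iv_i\sigma_i(x)_2^2$. Markov's inequality completes the proof. □

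### 4.3 Proofs of Propositions 3.6 and 3.7 and Theorem 3.8

*Proof of Proposition 3.6.* (a) Let $A'$ consist of the $m'$ rows of $A$ in the bands with $|l-j|\le K$. The operator $Q=\sum_{|i-j|<K}T_i$ maps $\ker A'$ into $\ker A$. By Lemma 4.1, $\|Q\|_{1\to1}\lesssim1$. For $u$ supported in $\Lambda_j$, the same lemma gives $\|u-Qu\|_1\lesssim2^{-\gamma K}\|u\|_1$. Thus, for a sufficiently large universal $K$,

$$\|u-Qu\|_1\le\tfrac12\|u\|_1.\tag{4.17}$$

If $u$ also has at most $s_j$ nonzero entries, then it is minimal. Hence, for every $g\in\ker A'$,

$$\|u\|_1\le\|u-Qg\|_1\le\tfrac12\|u\|_1+\|Q\|_{1\to1}\|u-g\|_1.$$

So $u$ has norm at least $c\|u\|_1$ in the quotient space $\ell^1/\ker A'$, where $c>0$ is universal. This space has complex dimension $m'$, so in particular $m'\ge s_j$.

We finish with the standard packing argument. Put $k=\lfloor s_j/2\rfloor$. By [12, Lemma 10.12], there are at least $(n_j/4k)^{k/2}$ subsets of $\Lambda_j$ of size $k$ whose pairwise intersections have fewer than $k/2$ elements. Their indicators, divided by $k$, are $c$-separated points in the unit ball of the quotient. Comparing volumes gives

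$$(n_j/4k)^{k/2}\le(1+2/c)^{2m'}.$$

Together with $m'\ge s_j$, this proves (a).

For (b) and (c), let $h$ be the coefficient vector of the pure frequency $2^p\in W_p$. Summing a geometric series shows that $h_l=0$ for $l<p$. After normalisation, it also gives

$$\|h_{p+i}\|_1=a_i:=2^{3i/2}\sin^2(\pi2^{-i-1})\qquad(0\le i<r-p).$$

We have $a_0=1$, $a_1=\sqrt2$, $a_2>1.17$, $a_3>0.86$ and $a_4>0.61$. Moreover, $2^{-i/2}\le a_i\le(\pi^2/4)2^{-i/2}$.

(b) Take $r\ge5$ and $p=r-5$. Put $s_l=n_l$ in the three finest levels and $s_l=0$ elsewhere. If $K\le1$, then (3.1) permits $m_p=0$, in which case $Ah=0$. Let $x$ be the part of $h$ in the three finest levels. Then $A(x-h)=Ax$, while

$$\|x-h\|_1=a_0+a_1<2.42<2.64<\|x\|_1.$$

So the **s**-sparse vector $x$ is not recovered.

(c) Take $r\ge6$, $p=0$ and $\mathbf s=0$, and sample every frequency except $1$. Let $x$ be the part of $h$ in levels $0,\dots,4$. The feasible vectors are $x-th$ with $t\in\mathbb C$, and their norms are

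$$|1-t|\sum_{i\le4}a_i+|t|\sum_{5\le i<r}a_i.$$

The first sum exceeds $5$ and the second is below $2$, so the minimiser is $x-h$. Its error in level $r-1$ is at least $2^{-(r-1)/2}$. The right side of (2.1) at that level is $O(2^{-\alpha(r-1)})$ for fixed $\alpha$. Letting $r\to\infty$ forces $\alpha\le1/2$. □

*Proof of Proposition 3.7.* Let $x$ be a coordinate vector in level $0$. Gaussian concentration gives $\|Gx\|_2\le2\sqrt m$ with probability at least $1-e^{-m/2}$.

The columns of $G$ in the finest level form an $m\times N/2$ Gaussian matrix. By [12, Thm. 9.26], its $m$th singular value is at least $\sqrt{N/2}-\sqrt m-t$ with probability at least $1-e^{-t^2/2}$. For $t=\sqrt N/10$, this lower bound is at least $\sqrt N/4$.

On these events there is a vector $u$, supported in the finest level, with $Gu=Gx$ and $\|u\|_2\le8\sqrt{m/N}$. Hence $\|u\|_1\le6\sqrt m$. The assumed inequality, applied to $x$, forces $\mathcal D(Gx)_0=x_0$. Applied to $u$, it then gives $1\le6C'(N/2)^{-\alpha}\sqrt m$. □

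*Proof of Theorem 3.8.* Put $\varphi_j(\omega)=\prod_{i=1}^d\varphi(\omega_i/2^j)$ for all $j\ge0$, and define $\chi_j$, $\Delta_j$ and $T_j$ as before. Again $\chi_j$ is supported in $W_j\cup W_{j+1}$. If $f$ has wavelet coefficients $h$, set $b_j(h)=\sqrt{n_j}\,\|\Delta_jf\|_{L^1}$. Then (4.1) still holds.

We use the wavelet characterisation of periodic Besov spaces [15], [18, §1.3]. It states that, for $0<\beta<R$ and $f\in L^2(\mathbb T^d)$,

$$\sum_j2^{j\beta}\|\Delta_jf\|_{L^1}\asymp\sum_l2^{l(\beta-d/2)}\|h_l\|_1.\tag{4.18}$$

Take $\beta=d/2\pm1/4$. Applying (4.18) to functions with coefficients in a single level gives the first inequality of (4.2), with $\gamma=1/4$. Applying it to $\Delta_jf$ gives the second, because $\Delta_i\Delta_j=0$ for $|i-j|>1$ and the $\Delta_i$ are uniformly bounded on $L^1$.

For $h\in\ell^1$, these inequalities show that $\sum_jT_jh$ and $\sum_jw_jT_jh$ converge absolutely in $\ell^1$. The first sum equals $h$, since it converges to $h$ in $\ell^2$. The vector $u$ in Step 4 represents a trigonometric polynomial, so it belongs to $\ell^1$ by (4.18).

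Finally, the expansion in Lemma 4.3 can be applied in each coordinate. This gives a family of $4\cdot2^{(j+2)d}$ signed sines and cosines, whose size has logarithm $O_d(\log n_j)$. The proofs of Theorems 2.2 and 3.2 use no other property of the basis, and use the band sizes only through $n_j\le n_{j+1}\le2^dn_j$. They therefore apply with $\gamma=1/4$. □
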